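# The Precision Limit of Counterfactual Debugging under Teacher Forcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual debugging explains a world model's transfer gap through Shapley values of time steps. On learned models, it is run by teacher-forcing real frames into the model's context. We ask how well *any* algorithm, with unlimited rollouts, can determine these values when the model is available only to precision $\varepsilon$. We consider models that amplify disturbances of a free rollout by at most $\gamma>1$ in Euclidean norm, Lipschitz outcomes in $[0,1]$, and at most $K$ steps that affect the outcome. We find the exact limit of the minimax error as $\varepsilon\to0$ with $K/\ln(1/\varepsilon)$ convergent. The error vanishes if and only if, to first order, at least $K\log_2\gamma$ bits of precision are available. With fewer bits it is governed by the growth rate of a Kelly gambler, and it saturates at $\gamma^2/(1+\gamma^2)$. Over long horizons and without sparsity, exact Shapley computation has twice this optimal error, and it can reverse the sign of a lone fault. For $\gamma>3$ and long horizons, a two-frame context already gives a lower bound independent of $\varepsilon$. A one-frame context is always safe.

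## 1 Introduction

When a policy succeeds in a world model and fails in reality, one wants to know which predictions were responsible. Li, Lee, Dennis and Bareinboim [1] treat time steps as players. Steps in a coalition use the model, the other steps use a recorded real trajectory, and each step is credited with its Shapley value. Their algorithm Recursive-$\phi$ has a stated cost of $O(2^K\log T)$ rollouts for $K$ causal steps among $T$. Its guarantee assumes that interactions inside blocks of steps are at most $\eta$, and it bounds the error by $\eta$ when coalitions are enumerated.

The main question left by that work is how far the guarantee extends to learned models. Such a model never reproduces a real frame exactly, so real frames are *injected* into its context. The authors of [1] report that interactions can then be as large as the attributions, and that some rollouts depend on numerical rounding. One might hope that more rollouts or a better algorithm would overcome both problems, at least for stable models.

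We prove that they cannot, and we determine by how much. The obstacle is that injecting a real frame is itself a disturbance. It contradicts what the model expected from its earlier, slightly wrong frames, and a model with memory reacts to the contradiction. Two stable models can therefore agree to any desired precision on *every* context and still have very different attributions.

Existing analyses do not capture this effect. Sampling bounds [2] and query lower bounds [3] take the game as given. Robustness results for attributions [4, 5] start from a small change in the coalition values, which is the property that fails here. We know of no earlier lower bound for attribution under teacher forcing (see Appendix B).

For models of gain $\gamma>1$ and bounded Lipschitz outcomes, our contributions are:

- **The exact minimax error.** We give matching asymptotic upper and lower bounds for every ratio of causal steps to bits of precision (Theorem 1).
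- **A critical injection rate.** Attributions built from injection rates below $1/(1+\gamma^2)$ are stable at every horizon. Over long horizons, including the higher rates doubles the worst-case error (Corollary 2).
- **The role of context.** One frame of context is safe. Bounded contexts approach the full lower bound as their length grows (Theorem 3).
- **The interaction term is necessary.** Under the hypotheses of [1], no algorithm reduces the error $\eta$ by more than a constant factor once precision falls short of the limit (Theorem 4).

## 2 Background

**Teacher-forced rollouts.** A trajectory is a sequence $x=(x_1,\dots,x_T)$ of frames in $\mathbb R^d$. A frame may include the action and the reward. A *model* $m$ is a sequence of maps $m_t$ that predict $x_t$ from $x_{<t}$, with the policy and a fixed noise seed absorbed into these maps. It has *context $c$* if each $m_t$ reads only the last $c$ frames.

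We translate frames so that the real trajectory is $0$. A coalition $z\in\{0,1\}^T$ generates the rollout
$$x^{m,z}_t=z_t\,m_t(x^{m,z}_{<t}).$$
Step $t$ is a *model step* if $z_t=1$ and an *injection* if $z_t=0$. This is the protocol that [1] uses for the diffusion world model DIAMOND.

**Shapley values.** An *outcome* is a function $Y$ from trajectories to $[0,1]$ that is 1-Lipschitz in the Euclidean norm. The game is $f_m(z)=Y(x^{m,z})-Y(0)$, which is the game of [1] up to sign.

Let $\mathbb E_q$ denote expectation when each step is injected independently with probability $q$, and write $p=1-q$. Owen's formula [6] for the Shapley value is
$$\phi_t(m)=\int_0^1D_t(q;m)\,dq,\qquad D_t(q;m)=\mathbb E_q[f_m\mid z_t=1]-\mathbb E_q[f_m\mid z_t=0].$$
Note that $|D_t|\le1$, so answering $0$ always has error at most $1$. We also use the *truncated value*
$$\psi^{\bar q}_t(m)=\int_0^{\bar q}D_t(q;m)\,dq .$$

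**Stability and precision.** The residuals of a trajectory are $r_t(x)=x_t-m_t(x_{<t})$. They are the disturbances that make $m$ produce $x$. The model has *gain $\gamma$* if
$$\|x-x'\|\le\gamma\,\|r(x)-r(x')\|\qquad\text{for all }x,x'. \tag{1}$$
We fix $\gamma>1$ throughout. Extending two prefixes by zero residuals shows that (1) also holds for prefixes.

The distance between two models is
$$\operatorname{dist}(m,\tilde m)=\Big(\sum_t\sup_x\|m_t(x_{<t})-\tilde m_t(x_{<t})\|^2\Big)^{1/2}.$$
If $m$ has gain $\gamma$ and this distance is at most $\varepsilon$, the free rollouts and the transfer gaps of the two models differ by at most $\gamma\varepsilon$, whatever the horizon.

## 3 Transfer Gap Attribution at Finite Precision

This section defines the estimation problem and states the results. Section 4 builds the hard instances, and Appendix C contains the remaining proofs.

**Definition (Minimax attribution error).** An instance consists of an outcome $Y$ and a model $m$ of gain $\gamma$ such that $f_m$ depends on at most $K$ steps. A possibly randomized algorithm is given $Y$, the parameters, and a complete description of some $\tilde m$ with $\operatorname{dist}(m,\tilde m)\le\varepsilon$. Define
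$$R(K,T,\varepsilon)=\inf_{\text{algorithms}}\ \sup_{d,\,Y,\,m,\,\tilde m}\ \mathbb E\,\|\hat\phi-\phi(m)\|_\infty .$$

One may think of $\tilde m$ as a rounded implementation of $m$, or as $m$ with tiny benign errors added. We call $\log_2(1/\varepsilon)$ the number of bits of precision. A lower bound on $R$ applies to every rollout budget.

### 3.1 Injection as a Bet

**Example 1.** Take scalar frames and a recurrent model with $h_0=0$, prediction $\frac{\sqrt3}{2}h_{t-1}$, and update $h_t=|2h_{t-1}-\sqrt3\,x_t|$. It has gain 2 (Section 4.1) and predicts the real trajectory exactly.

Now perturb its first prediction by $2^{-24}$. Each later model step halves $h$, so the free rollout has norm at most $2^{-23}$. Each injection doubles $h$. After 24 consecutive injections, the next predicted frame is wrong by $3/2$.

The general mechanism is a bet. The slack in (1) behaves as wealth, and before each step the model stakes a fraction $w\le1-\gamma^{-2}$ of it. An injection multiplies the wealth by $1+\gamma^2w$, and a model step multiplies it by $1-w$. The stake is chosen before $z_t$ is revealed. Errors scale as the square root of wealth, so their growth rate at stake $w$ is
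$$G(q,w)=\tfrac12\big[q\ln(1+\gamma^2w)+p\ln(1-w)\big].$$

Put $q_c=1/(1+\gamma^2)$. The function $G$ is concave in $w$, with stationary point $w=q-p/\gamma^2$. The best rate is therefore
$$I(q)=\max_{0\le w\le1-\gamma^{-2}}G(q,w)=\begin{cases}0,&q\le q_c,\\[2pt] \tfrac12\Big[q\ln\frac q{q_c}+p\ln\frac p{1-q_c}\Big],&q_c\le q\le1-q_c,\\[2pt] (2q-1)\ln\gamma,&q\ge1-q_c.\end{cases}$$
The middle expression is half of Kelly's growth rate [7]. The function $I$ is continuous, and it is strictly increasing on $[q_c,1]$.

### 3.2 The Minimax Error

For $\kappa\in[0,\infty]$, with the convention $\infty\cdot0=0$, let
$$\rho(\kappa)=\operatorname{Leb}\{q\in[0,1]:\kappa I(q)>1\}.$$

**Theorem 1 (Precision limit).** *Let $\varepsilon\to0$ and $K/\ln(1/\varepsilon)\to\kappa\in[0,\infty]$, with arbitrary horizons $T\ge K$. Then*
$$R(K,T,\varepsilon)\longrightarrow\rho(\kappa).$$
*The lower bound holds with scalar frames. In particular, the error vanishes if and only if $\kappa\ln\gamma\le1$, and it tends to $\gamma^2/(1+\gamma^2)$ when $\kappa=\infty$.*

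Thus each causal step costs $\log_2\gamma$ bits, and steps that do not affect the outcome cost nothing. The saturated error exceeds $1/2$ for every $\gamma>1$, even if the model is very close to non-amplifying.

**Corollary 2 (Truncation against exact computation).**

*(a) There is a function $\omega_\gamma(\varepsilon)\to0$, independent of $T$ and $d$, such that*
$$\|\psi^{q_c}(\tilde m)-\psi^{q_c}(m)\|_\infty\le\omega_\gamma(\varepsilon)$$
*whenever $m$ has gain $\gamma$ and $\operatorname{dist}(m,\tilde m)\le\varepsilon$. Hence $\psi^{q_c}(\tilde m)$ estimates $\phi(m)$ within $\gamma^2/(1+\gamma^2)+\omega_\gamma(\varepsilon)$.*

*(b) Let $\varepsilon\to0$ and $T/\ln(1/\varepsilon)\to\infty$. The worst-case error of the exact Shapley vector $\phi(\tilde m)$ tends to $2\gamma^2/(1+\gamma^2)$. This error is approached by instances with $f_m(z)=z_T$, for which*
$$\phi_T(m)=1,\qquad \phi_T(\tilde m)\le\frac{1-\gamma^2}{1+\gamma^2}+o(1).$$

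The vector $\phi(\tilde m)$ is what the flat estimator of [1] returns with an unlimited budget. For $K=T$ in this regime, it can be improved by a factor of two and no more.

In part (b), $m$ has a single fault and satisfies the hypotheses of [1] with $K=1$ and $\eta=0$. A vanishing perturbation leaves the transfer gap essentially unchanged and makes the fault's credit negative.

### 3.3 Bounded Context

Let $R_c(\varepsilon)$ be the supremum over $T$ of the minimax error when $K=T$ and $m$ has context $c$. Define
$$\mu_c(q)=p\,(1-1/\gamma)^2\,\big(q\gamma^2+p\gamma^{-2}\big)^{c-1}.$$

**Theorem 3 (Context length).**

*(a) Let $m$ have gain $\gamma$ and context $c$, and let $\operatorname{dist}(m,\tilde m)\le\varepsilon$. For any partition into contiguous blocks of length at least $c$, the block-level Shapley values of $m$ and $\tilde m$ differ by at most $2\gamma\varepsilon$. In particular, $R_1(\varepsilon)\le2\gamma\varepsilon$.*

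*(b) For $c\ge2$ and every $\varepsilon>0$,*
$$\operatorname{Leb}\{q:\mu_c(q)>1\}\ \le\ R_c(\varepsilon)\ \le\ \frac{\gamma^2}{1+\gamma^2}+\omega_\gamma(\varepsilon).$$
*The lower bound holds for affine, time-varying models with scalar frames. It tends to $\gamma^2/(1+\gamma^2)$ as $c\to\infty$. For $c=2$ and $\gamma>3$, it is at least $\sqrt{1-4/(\gamma-1)^2}$.*

For example, take $\gamma=2$ and $c=4$, the context length used for DIAMOND in [1]. The function $\mu_4$ is log-concave and exceeds 1 at $q=0.46$ and at $q=0.92$. So $R_4(\varepsilon)\ge0.46$ at every precision.

Part (a) gives coarse-to-fine debugging a safe resolution: its block values are stable as long as no block is shorter than the context.

### 3.4 Bounded Interaction

Following [1], a game has *interaction at most $\eta$* if, in every partition into contiguous blocks, each block's Shapley value is within $\eta$ of the sum of its steps' values.

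For $0<\eta\le1/4$, let $R^\eta$ be the minimax error over the instances that satisfy two further conditions:

- the interaction is at most $\eta$;
- every nonzero $\phi_t$ is at least $1/(2K)$.

These instances meet the sparsity, sign-consistency and interaction hypotheses of [1].

**Theorem 4 (The interaction term).** *In the regime of Theorem 1, uniformly in $\eta$,*
$$\Big(\frac{\rho(\kappa)^2}{8}-o(1)\Big)\eta\ \le\ R^\eta(K,T,\varepsilon)\ \le\ \eta+2\gamma^2\varepsilon .$$

So the interaction hypothesis is enough to avoid the precision limit. When $\kappa\ln\gamma>1$, the error $\eta$ that comes with it is optimal up to a constant depending on $\gamma$ and $\kappa$. The theorem covers arbitrarily small $\eta$, including the range required by the pruning threshold of [1].

## 4 Hard Instances

Both constructions have scalar frames. Adding constants to a model's predictions does not change its gain, because residual differences are unchanged.

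### 4.1 A Recurrent Gambler

Fix $0<w\le1-\gamma^{-2}$ and put $a=\sqrt w$. The *gambler* predicts $ah_{t-1}$, where $h_0=0$ and
$$h_t=\sqrt{Q(h_{t-1},x_t)},\qquad Q(h,x)=h^2+\gamma^2(x-ah)^2-x^2 .$$

The quadratic form $Q$ has positive diagonal entries and determinant $\gamma^2-1-\gamma^2w\ge0$. Hence $\sqrt Q$ is a seminorm. For two trajectories, with $\Delta$ denoting differences, the reverse triangle inequality gives
$$(\Delta h_t)^2\le Q(\Delta h_{t-1},\Delta x_t)=(\Delta h_{t-1})^2+\gamma^2(\Delta r_t)^2-(\Delta x_t)^2 .$$
Summing over $t$ proves that the gambler has gain $\gamma$. Appending steps with constant predictions preserves this, since $\Delta x_t=\Delta r_t$ at those steps.

Suppose we subtract $\beta_t\ge0$ from the prediction at step $t$. Then along a rollout,
$$h_t^2=\begin{cases}(1+\gamma^2w)\,h_{t-1}^2,&z_t=0,\\ (1-w)\,h_{t-1}^2+2a\beta_th_{t-1}+(\gamma^2-1)\beta_t^2,&z_t=1.\end{cases}\tag{2}$$
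In particular, $h_t\ge h_{t-1}/\gamma$ at every step. Example 1 is the case $\gamma=2$, $w=3/4$.

### 4.2 A Linear Relay with Context $c$

Put $a=\sqrt{1-\gamma^{-2}}$ and $\theta=\sqrt{\gamma-1}/\gamma$. An *episode* has $c$ steps, with frames $x_1,\dots,x_c$ in local numbering. Let $y$ be the frame just before it, and set $h_0=\sqrt{\gamma-1}\,y$.

- At each step $i<c$, predict $ah_{i-1}$ and update $h_i=\gamma(h_{i-1}-ax_i)$.
- At step $c$, predict $\theta h_{c-1}$.

Every prediction is a linear function of the last $c$ frames. A *chain* consists of a seed step, which predicts $0$, followed by $n$ episodes.

To verify the gain, first expand the squares to obtain, for $i<c$,
$$h_i^2+x_i^2=h_{i-1}^2+\gamma^2r_i^2.$$
Let $h_0^+=\sqrt{\gamma-1}\,x_c$ be the initial state of the next episode. Since $\theta^2+\gamma^{-2}=1/\gamma$, Cauchy–Schwarz gives
$$(h_0^+)^2+x_c^2=\gamma(\theta h_{c-1}+r_c)^2\le h_{c-1}^2+\gamma^2r_c^2 .$$
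The seed step satisfies the same inequality with $h_{c-1}$ replaced by $0$. Summing, and using linearity, shows that any concatenation of chains has gain $\gamma$.

In a rollout, an injection at a step $i<c$ multiplies $h$ by $\gamma$, and a model step multiplies it by $1/\gamma$. So an episode maps $y$ to $x_c=My$, where
$$M=z_c\,(1-1/\gamma)\prod_{i<c}\gamma^{1-2z_i},\qquad \mathbb E_qM^2=\mu_c(q).\tag{3}$$

## 5 Conclusions

For teacher-forced models with memory, precision limits counterfactual debugging in a way that rollouts cannot compensate for. In the worst case, determining Shapley values takes $\log_2\gamma$ bits per causal step, and the error with fewer bits is exactly $\rho(\kappa)$ in the limit. The proofs also identify two stable alternatives. One can inject at rates below $1/(1+\gamma^2)$, or inject blocks at least as long as the context.

## A Limitations and Future Work

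**Limitations.** The results are worst-case. We do not claim that any particular trained model behaves like our constructions.

We analyze unconditional teacher forcing with a fixed noise seed. The exact-match rule that [1] uses for simulators, and its distance-based variant, define different games. Outcomes may depend on the whole rollout, including in Theorem 3, where only the frame predictor has bounded context.

For finite $\kappa$, the estimator in Theorem 1 selects a model consistent with its input, and we make no claim about its running time. The estimator in Corollary 2 needs only rollouts of $\tilde m$. Truncated values give zero to null players, but they need not sum to the gap.

**Future directions.** For a fixed context $c\ge2$, we do not determine the exact limiting error between the two bounds of Theorem 3. The best constant in Theorem 4 is also open.

## B Extended Related Work

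**Attribution.** The problem and the protocol come from [1], which builds on [2]. Query lower bounds such as [3] concern the number of exact evaluations, whereas ours allow unlimited evaluations. The analyses in [4, 5] bound attribution changes under perturbations of a predictor or of a game. Here a uniformly small change in the one-step predictor causes a large change in the game. Up to normalization, the truncated value is a semivalue in the sense of [15].

**World models and teacher forcing.** Ambiguity between agent error and model error is established in [13], and error amplification at poorly covered actions in [14]. Both arise from limited data coverage, while our two models are close on all inputs. Mixing real and predicted frames is a familiar training device [11, 12].

**Control and gambling.** In error coordinates, an injection is a dropped packet in a feedback loop. Critical dropout rates for mean-square stability are well known in networked control [9, 10], and Lemma 6 below is a small-gain argument of that kind. The wealth $S_t$ is a storage function in the sense of Willems [8], and the optimal stake is Kelly's [7]. Our contributions are the reduction of teacher-forced attribution to a bet with a capped stake, the models that attain its growth rate, and the resulting minimax theorems.

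## C Theory Details

In this appendix, $m$ has gain $\gamma$. We write $\varepsilon_t=\sup_x\|m_t(x_{<t})-\tilde m_t(x_{<t})\|$ and assume $\sum_t\varepsilon_t^2\le\varepsilon^2$. No stability is assumed of $\tilde m$.

### C.1 Stability of Injected Rollouts

For two trajectories $x,x'$, define
$$e=x-x',\qquad b=r(x)-r(x'),\qquad u_t=m_t(x_{<t})-m_t(x'_{<t}),$$
where residuals are always those of $m$. Then $e_t=u_t+b_t$. By (1) for prefixes, the wealth
$$S_t=\sum_{i\le t}\big(\gamma^2\|b_i\|^2-\|e_i\|^2\big)$$
is nonnegative.

**Lemma 5 (Capped stake).** $\|u_t\|^2\le(1-\gamma^{-2})S_{t-1}$.

*Proof.* Keep both prefixes and change $x_t$ so that $b_t=u_t/(\gamma^2-1)$. For this pair of trajectories,
$$0\le S_t=S_{t-1}-\frac{\gamma^2}{\gamma^2-1}\|u_t\|^2.\qquad\square$$

**Lemma 6 (Below the critical rate).** *For $q<q_c$,*
$$\mathbb E_q|f_m-f_{\tilde m}|\le\frac{\gamma\varepsilon}{1-\gamma\sqrt{q/p}} .$$

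*Proof.* Take $x=x^{\tilde m,z}$ and $x'=x^{m,z}$. Let $v_t=\tilde m_t(x_{<t})-m_t(x'_{<t})$, which depends only on $z_{<t}$. Then $e_t=z_tv_t$ and
$$b_t=(v_t-u_t)-(1-z_t)v_t,\qquad\|v_t-u_t\|\le\varepsilon_t .$$
Since $z_t$ is independent of $v_t$,
$$\mathbb E_q\sum_t\|(1-z_t)v_t\|^2=\frac qp\,\mathbb E_q\|e\|^2.$$
The quantity $V=(\mathbb E_q\|e\|^2)^{1/2}$ is finite. By (1) and Minkowski's inequality, $V\le\gamma(\varepsilon+\sqrt{q/p}\,V)$. The condition $q<q_c$ is equivalent to $\gamma\sqrt{q/p}<1$. Rearrange and use that $Y$ is 1-Lipschitz. $\square$

For $J\subseteq[T]$, let $z^J$ equal $z$ on $J$ and equal $1$ elsewhere. For $0<s\le1$, put
$$\Lambda_q(s)=\max_{0\le w\le1-\gamma^{-2}}\big[q(1+\gamma^2w)^{s/2}+p(1-w)^{s/2}\big]\ \ge1 .$$
Both bases lie in $[\gamma^{-2},\gamma^2]$. Expanding in $s$, uniformly in $w$, gives
$$\ln\Lambda_q(s)=sI(q)+O(s^2).\tag{4}$$

**Lemma 7 (Few random steps).** *If $|J|\le K$, then*
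$$\mathbb E_q|f_m(z^J)-f_{\tilde m}(z^J)|\le(K+1)^2(\gamma^2\varepsilon)^s\Lambda_q(s)^K .$$

*Proof.* Write $J=\{t_1<\dots<t_k\}$, and set $t_0=1$ and $t_{k+1}=T+1$. Let $m^{(j)}$ use $\tilde m$ before step $t_j$ and $m$ from that step on. Thus $m^{(0)}=m$ and $m^{(k+1)}=\tilde m$. Fix $0\le j\le k$, and let $x,x'$ be the rollouts of $m^{(j+1)}$ and $m^{(j)}$ under $z^J$.

The two rollouts agree before $t_j$, so $b$ vanishes there. In $[t_j,t_{j+1})$, a model step has $\|b_t\|\le\varepsilon_t$. The only possible injection in this range is at $t_j$, where the prefixes agree and $b_t=0$. Hence $S_{t_{j+1}-1}\le\gamma^2\varepsilon^2$.

From $t_{j+1}$ on, both rollouts use $m$. Put $w_t=\|u_t\|^2/S_{t-1}$, with $w_t=0$ if $S_{t-1}=0$. This stake depends only on $z_{<t}$, and it lies in $[0,1-\gamma^{-2}]$ by Lemma 5. There are two cases:

- At a model step, $b_t=0$ and $e_t=u_t$, so $S_t=(1-w_t)S_{t-1}$.
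- At an injection, $e_t=0$ and $b_t=-u_t$, so $S_t=(1+\gamma^2w_t)S_{t-1}$.

Steps outside $J$ therefore do not increase $S$. Each step in $J$ multiplies $\mathbb E_qS^{s/2}$ by at most $\Lambda_q(s)$. It follows that
$$\mathbb E_qS_{t_i-1}^{s/2}\le(\gamma\varepsilon)^s\Lambda_q(s)^K\qquad(j<i\le k).$$

By (1) and Lemma 5,
$$\|e\|^2\le\gamma^2\|b\|^2\le\gamma^2\Big(\varepsilon^2+\sum_{j<i\le k}S_{t_i-1}\Big).$$
Subadditivity of the power $s/2$ gives
$$\mathbb E_q\|e\|^s\le(K+1)(\gamma^2\varepsilon)^s\Lambda_q(s)^K.$$
Finally, $|Y(x)-Y(x')|\le\min(1,\|e\|)\le\|e\|^s$. Sum over $j$. $\square$

We will also use the following bound. It holds for any two models and $0<q<1$, by conditioning on $z_t$:
$$|D_t(q;m)-D_t(q;m')|\le\min\Big\{2,\ \frac{\mathbb E_q|f_m-f_{m'}|}{pq}\Big\}.\tag{5}$$

### C.2 Proof of Theorem 1

Put $\bar q=1-\rho(\kappa)$. Then $\kappa I(q)<1$ for $q<\bar q$, and $\kappa I(q)>1$ for $q>\bar q$.

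**Upper bound.** Given $\tilde m$ and $Y$, select any $m'$ such that $(m',Y)$ is an instance and $\operatorname{dist}(m',\tilde m)\le\varepsilon$. Such a model exists because $m$ qualifies. Output $\psi^{\bar q}(m')$.

Since $|D_t|\le1$, the error is at most
$$\rho(\kappa)+\|\psi^{\bar q}(m')-\psi^{\bar q}(m)\|_\infty .$$
By (5) and dominated convergence, it suffices to show that $\mathbb E_q|f_m-f_{m'}|\to0$ for each $0<q<\bar q$, uniformly over instances. Note that $\operatorname{dist}(m,m')\le2\varepsilon$.

If $\kappa=\infty$, then $\bar q=q_c$ and Lemma 6 applies.

If $\kappa<\infty$, use (4) to choose $s$ with $\kappa\ln\Lambda_q(s)<s$. The bound in Lemma 7, with $2\varepsilon$ in place of $\varepsilon$, then tends to zero. Let $f_m$ depend only on $J$ and $f_{m'}$ only on $J'$, both sets having size at most $K$. Then
$$\begin{aligned}f_m(z)=f_m(z^J)&\approx f_{m'}(z^J)=f_{m'}(z^{J\cap J'})\\&\approx f_m(z^{J\cap J'})=f_m(z^{J'})\\&\approx f_{m'}(z^{J'})=f_{m'}(z).\end{aligned}$$
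Each $\approx$ denotes a difference whose expected absolute value is bounded by Lemma 7. This proves the upper bound.

**Lower bound.** Assume $\rho(\kappa)>0$, so that $K\to\infty$. Fix $q_1\in(\bar q,1)$ and an integer $n$. Choose $w$ with $G(q_1,w)=I(q_1)$, which forces $w>0$. Since $G$ is increasing in $q$,
$$G(q,w)>1/\kappa\qquad\text{for all }q\ge q_1,\tag{6}$$
where $1/\infty=0$.

Let $m^0$ be the gambler on steps $1,\dots,K-1$. It predicts the constant $2$ at step $K$ and $0$ afterwards. Obtain $m^1$ by subtracting $\varepsilon/\sqrt n$ from each of the first $n$ predictions. Both models have gain $\gamma$, and their distance is $\varepsilon$.

Let $\operatorname{cl}$ denote clipping to $[0,1]$, and define
$$B(x)=\operatorname{cl}\Big(\tfrac12\max_{t<K}|x_t|\Big),\qquad Y(x)=\big|\operatorname{cl}(x_K/2)-B(x)\big| .$$
This is an outcome, and both games depend only on the first $K$ steps. In a rollout, $B$ is determined by $z_{<K}$, and the marginal contribution of step $K$ is $1-2B$.

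Under $m^0$ we always have $B=0$, so $f_{m^0}(z)=z_K$. Therefore
$$\phi_K(m^0)=1,\qquad\phi_K(m^1)=1-2\int_0^1\mathbb E_qB(x^{m^1,z})\,dq .\tag{7}$$

Fix $q\in[q_1,1)$ and consider $m^1$. With probability $(1-q^n)^2$, there is a model step among $1,\dots,n$ and another among $K-n,\dots,K-1$. By (2), the first of these steps ensures
$$h_n\ge\sqrt{(\gamma^2-1)/n}\;\gamma^{-n}\varepsilon .$$
The second displays a frame of size at least $a\gamma^{-n}h_{K-n-1}$.

Between the two ranges, $\ln h$ changes by a sum of $K-2n-1$ independent, bounded, identically distributed terms with mean $G(q,w)$. By the law of large numbers, with probability at least $(1-q^n)^2-o(1)$,
$$\ln\max_{t<K}|x_t|\ge K\big(G(q,w)-o(1)\big)-\ln(1/\varepsilon)-O(1).$$
The right side tends to infinity by (6). Hence $\liminf\mathbb E_qB\ge(1-q^n)^2$.

The input $\tilde m=m^1$ is valid for both $m^0$ and $m^1$. On one of them, any algorithm has expected error at least $\frac12|\phi_K(m^0)-\phi_K(m^1)|$. By (7) and Fatou's lemma,
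$$\liminf R\ge\int_{q_1}^1(1-q^n)^2\,dq .$$
Let $n\to\infty$, and then let $q_1\downarrow\bar q$. $\square$

### C.3 Proof of Corollary 2

For (a), Lemma 6 and (5) allow the choice
$$\omega_\gamma(\varepsilon)=\int_0^{q_c}\min\Big\{2,\ \frac{\gamma\varepsilon}{pq\,(1-\gamma\sqrt{q/p})}\Big\}\,dq .$$
This tends to zero by dominated convergence. The omitted rates contribute at most $1-q_c$ to $\phi_t(m)$.

For (b), the rates above $q_c$ contribute at most $2(1-q_c)$ to the difference of the two Shapley values. So the error is at most $2(1-q_c)+\omega_\gamma(\varepsilon)$.

Conversely, use the instance of Section C.2 with $K=T$, $m=m^0$ and $\tilde m=m^1$. If $n\to\infty$ and $q_1\downarrow q_c$ slowly enough, the integral in (7) is at least $1-q_c-o(1)$. Finally, $1-2(1-q_c)=(1-\gamma^2)/(1+\gamma^2)$. $\square$

### C.4 Proof of Theorem 3

**(a)** Fix a coalition that is a union of blocks, and let $x,x'$ be its rollouts under $\tilde m$ and $m$. Consider a maximal run $[i,j]$ of model steps. It either starts at step 1 or follows at least $c$ injections.

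Replace all frames before $i$ by $0$ in both rollouts. This does not change the predictions of $m$ on $[i,j]$. For the modified pair, $b_t=0$ before $i$ and $\|b_t\|\le\varepsilon_t$ on $[i,j]$. Applying (1) to the prefix ending at $j$ gives
$$\sum_{t=i}^j\|e_t\|^2\le\gamma^2\sum_{t=i}^j\varepsilon_t^2 .$$

Summing over runs yields $\|e\|\le\gamma\varepsilon$. Every marginal contribution of a block, and hence its Shapley value, changes by at most $2\gamma\varepsilon$.

**(b)** The upper bound is Corollary 2(a).

For the lower bound, let $m^0$ consist of $N$ chains of $n$ episodes each, followed by a final step $T$ that predicts $2$. Obtain $m^1$ by adding $\varepsilon/\sqrt N$ to each seed prediction. Both models have context $c$ and gain $\gamma$, and their distance is $\varepsilon$.

Use the outcome $Y=|\operatorname{cl}(x_T/2)-B|$ with $B=\operatorname{cl}(\|x_{<T}\|/2)$. Equation (7) holds as before, with $K=T$.

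Under $m^1$, the last frame of a chain is
$$\frac{\varepsilon}{\sqrt N}\,z_{\rm seed}\,M_1\cdots M_n,$$
with independent factors distributed as in (3). Different chains are independent. As $N\to\infty$, the sum of the squares of these last frames converges in probability to $\varepsilon^2p\,\mu_c(q)^n$. If this limit exceeds 4, then $\mathbb E_qB\to1$.

The same two-point argument and Fatou's lemma give
$$R_c(\varepsilon)\ge\operatorname{Leb}\{q:\varepsilon^2p\,\mu_c(q)^n>4\}.$$
Letting $n\to\infty$ proves the stated lower bound.

The inequality $q\gamma^2+p\gamma^{-2}>1$ is equivalent to $q>q_c$. So $\mu_c(q)<1$ for $q\le q_c$, while $\mu_c(q)\to\infty$ as $c\to\infty$ for $q_c<q<1$. This gives the limit in $c$.

Finally, $\mu_2(q)\ge pq(\gamma-1)^2$. For $\gamma>3$, the right side exceeds 1 on an interval of length $\sqrt{1-4/(\gamma-1)^2}$. $\square$

### C.5 Proof of Theorem 4

**Upper bound.** To estimate $\phi_t$, partition time into $[1,t-1]$, $\{t\}$ and $[t+1,T]$, dropping empty blocks. Output the block value of $\{t\}$ under $\tilde m$. The corresponding value under $m$ is within $\eta$ of $\phi_t(m)$.

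Every coalition of these blocks except $(1,0,1)$ has at most one run of model steps. For those coalitions, (1) for prefixes gives $\|e\|\le\gamma\varepsilon$.

For $(1,0,1)$, Lemma 5 gives $\|b_t\|^2=\|u_t\|^2\le(\gamma^2-1)\varepsilon^2$. Thus $\|b\|\le\gamma\varepsilon$ and $\|e\|\le\gamma^2\varepsilon$. The block value therefore changes by at most $2\gamma^2\varepsilon$.

**Lower bound.** Assume $\rho(\kappa)>0$, and choose $q_1$ and $w$ as in Section C.2. Use frames $(x_t,y_t)\in\mathbb R^2$.

On steps $t\le K$, the model $m^0$ runs the gambler in the first coordinate and predicts $1$ in the second. On later steps it predicts $0$. The model $m^1$ subtracts $\varepsilon$ from the first coordinate of the first prediction. Both models have gain $\gamma$. Let
$$Y=\frac1{2K}\sum_{t\le K}\operatorname{cl}(y_t)+\frac\eta2\Big[\operatorname{cl}(y_1)+\operatorname{cl}(y_K-|x_K|)\Big].$$
This is an outcome because $\eta\le1/4$. For either model, the game is
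$$f(z)=\frac1{2K}\sum_{t\le K}z_t+g(z),\qquad g(z)=\frac\eta2\Big[z_1+z_K(1-ah_{K-1})_+\Big].$$

Under $m^0$, we have $h_{K-1}=0$. Under $m^1$, equation (2) gives
$$h_{K-1}=z_1\sqrt{\gamma^2-1}\;\varepsilon\prod_{1<t<K}(1-w)^{z_t/2}(1+\gamma^2w)^{(1-z_t)/2}.$$

In both cases $g$ is nondecreasing in every coordinate. For $z_1$, the gain in the first term covers any loss in the second. Also $g$ takes values in $[0,\eta]$. So every block value of $g$, and every sum of its step values, lies in $[0,\eta]$.

The additive part of $f$ has no interaction, so $f$ has interaction at most $\eta$. Moreover $\phi_t\ge1/(2K)$ for $t\le K$, and later steps are null players. Both instances therefore belong to the class. Their values at step $K$ differ by
$$\phi_K(m^0)-\phi_K(m^1)=\frac\eta2\int_0^1\mathbb E_q\min(1,ah_{K-1})\,dq ,$$
where $h_{K-1}$ is that of $m^1$.

For $q\ge q_1$, the law of large numbers and (6) show that the integrand tends to $\Pr(z_1=1)=1-q$. The integral does not depend on $\eta$, and its lower limit is at least $(1-q_1)^2/2$. Halve the difference, as in the two-point argument of Section C.2, and let $q_1\downarrow1-\rho(\kappa)$. $\square$
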